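# The Matrix–Vector Complexity of Every Concave Spectral Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, separately for each function $f$, how many matrix–vector products (matvecs) are needed to estimate $\operatorname{tr} f(A)$ to relative error $\varepsilon$ over matrices $0\preceq A\preceq I$ of arbitrary dimension. The result covers every continuous increasing $f$ with $f(0)=0$ such that $f(x)/x^q$ is non-increasing for some $q$. Concave functions have $q=1$. Up to logarithmic factors that depend only on $f$, the complexity is $d+\Gamma/\varepsilon$. Here $d$ is the degree needed to approximate $f$ to pointwise relative error $\Theta(\varepsilon)$, and $\Gamma$ measures how far $f(x)/\sqrt x$ is from being increasing.

The best earlier bound for concave $f$ was $O(t+\sqrt t/\varepsilon)$, with $t$ an approximation degree. Our algorithm always attains that bound. It improves the factor $\sqrt t$ polynomially whenever $f$ grows at least like a power $x^\alpha$, and removes it when $\alpha>1/2$. The lower bounds hold for all adaptive randomized algorithms.

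## 1 Introduction

A spectral sum is a quantity $\operatorname{tr} f(A)=\sum_i f(\lambda_i(A))$. In many applications $A$ is positive semidefinite (psd), is available only through matvecs, and $f$ is increasing:

- **Effective dimension.** The degrees of freedom of ridge regression correspond to $f(x)=x/(x+\sigma)$.
- **Log-determinant.** Gaussian likelihoods involve $f(x)=\log(1+x/\sigma)$.
- **Entropies and norms.** Diversity scores and Schatten norms use $-x\log x$ and $x^\alpha$.

Suppose that a polynomial of degree $t$ approximates $f$ well enough. Running Hutch++ (Meyer et al., 2021) on that polynomial costs $O(t/\varepsilon)$ matvecs. For non-negative, increasing, concave $f$, the accelerated funNyström++ method (Anonymous, 2027, Thm. 3.2) lowers the cost to

$$O\big(t+\sqrt t/\varepsilon\big).\tag{1}$$

That paper asks whether a wider class of functions can be accelerated. Moreover, (1) sees $f$ only through $t$, so it does not say what the right rate is for a given function. We answer both questions.

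### 1.1 Contributions

Our main result is that the coefficient of $1/\varepsilon$ is governed, from above and from below, by

$$\Gamma=\sup_{0<x\le y\le 1}\Big(\frac{f(x)}{f(y)}\Big)^{1/2}\Big(\frac yx\Big)^{1/4}.$$

The algorithm rests on one observation:

> *After low-rank preconditioning, the eigenvalues that are expensive to resolve are those at which $f$ is smallest.*

A sketch handles the spectrum above some level $b$. Eigenvalues near $b/j^2$ then cost about $j$ matvecs per probe, but their variance carries the factor $f(b/j^2)/f(b)$. We give each scale its own number of probes.

The lower bound rests on a second observation:

> *Rescaling the Schur complement left by an algorithm's queries changes the spectral sum and leaves every answer unchanged.*

We exhibit a random matrix whose law barely changes under this rescaling, whatever the algorithm.

#### 1.1.1 Summary of results

1. **A faster algorithm.** If $f$ grows at least like $x^\alpha$, the factor $\sqrt t$ in (1) becomes $t^{1/2-\alpha}$, up to logarithms, for $\alpha\le1/2$. It becomes a constant for $\alpha>1/2$ (Theorem 3.3).
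2. **No concavity.** Monotonicity and polynomial growth suffice.
3. **A matching lower bound for each function.** The complexity is $d+\Gamma/\varepsilon$, up to logarithmic factors independent of $\varepsilon$ and of the dimension (Theorem 3.4).
4. **A sharp threshold.** For $\alpha>1/2$ the logarithmic gap disappears. For $\alpha<1/2$ the exponent $1/2-\alpha$ cannot be lowered (Section 5).

These results count matvecs in exact arithmetic. The lower bounds are worst-case over the dimension.

### 1.2 Related work

**Trace estimation.** The control variate $f(\widehat A)$ comes from Persson & Kressner (2023). Making its rank much larger than the number of probes is the idea behind (1). Multilevel Monte Carlo (Giles, 2008) was applied to polynomial trace estimators by Hallman & Troester (2021), and we use the same allocation of samples. Lashomb et al. (2023) combine polynomial levels with deflation for $\operatorname{tr}A^{-1}$.

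**Preconditioning and deflation.** Low-rank preconditioners for shifted systems are analyzed by Frangella et al. (2023) and used for log-determinants by Cortinovis & Toni (2026). Musco et al. (2018) estimate spectra using polynomials in a resolvent, and Bhattacharjee et al. (2025) use deflation. What we add is a hierarchy whose errors are controlled relative to $\operatorname{tr}f(A)$ for every function in the class.

**Lower bounds.** Chewi et al. (2024) reduce adaptive algorithms to block Krylov methods. Dereziński et al. (2026) and Musco et al. (2026) deduce lower bounds of the order of a polynomial degree. Proposition 4.1 is a relative-error version of their argument. That reduction needs the dimension to exceed the square of the number of queries, and our bound on the term $\Gamma/\varepsilon$ must also work when the two are comparable. For that term we follow Braverman et al. (2020) in studying the Schur complement left by the queries, but with a different ensemble and a change of measure.

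## 2 Preliminaries

Eigenvalues are listed in decreasing order. The spectral, Frobenius and Schatten-$p$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(p)}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the exponent $q$ below, unless stated otherwise. Throughout, $0<\varepsilon\le1/2$.

Let $\mathcal I\subseteq[0,1]$ be a nondegenerate closed interval. We write $Q_{\mathcal I}(\varepsilon)$ for the least $N$ such that, in every dimension, some adaptive randomized algorithm uses at most $N$ matvecs and returns a number in $(1\pm\varepsilon)\operatorname{tr}f(A)$ with probability at least $0.99$, for each symmetric $A$ with spectrum in $\mathcal I$.

The Girard–Hutchinson estimator $H_\ell(X)$ averages $z^\top Xz$ over $\ell$ independent random sign vectors. For symmetric $X$ it has mean $\operatorname{tr}X$ and variance at most $2\|X\|_F^2/\ell$.

**Fact 2.1.** *Let $X,Y$ be symmetric. If $|g(x)-g(y)|\le|h(x)-h(y)|$ for all eigenvalues $x$ of $X$ and $y$ of $Y$, then $\|g(X)-g(Y)\|_F\le\|h(X)-h(Y)\|_F$.*

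Indeed, for eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, we have $\|g(X)-g(Y)\|_F^2=\sum_{i,j}\langle u_i,v_j\rangle^2(g(x_i)-g(y_j))^2$.

## 3 Multilevel funNyström++

**Definition 3.1 (Moderate function).** Let $q\ge1$ be an integer. A function $f$ on $[0,1]$ is *$q$-moderate* if it is continuous and non-decreasing, $f(0)=0<f(1)$, and $f(x)/x^q$ is non-increasing.

We set $f(x)=f(1)$ for $x>1$. Then $f$ is locally Lipschitz on $(0,\infty)$, and

$$0\le xf'(x)\le qf(x)\ \text{ a.e.},\qquad f(x)\ge f(b)\min\{1,x/b\}^q\quad(x\ge0,\ b>0).\tag{2}$$

**Definition 3.2 (Degree and growth).** Let $d_{\mathcal I}(\varepsilon)$ be the least degree of a polynomial $p$ with $|f-p|\le\varepsilon f$ on $\mathcal I$. For $0<u\le1$ let $\omega(u)=\sup_{0<y\le1}f(uy)/f(y)$, and put

$$\Gamma^2=\sup_u\frac{\omega(u)}{\sqrt u},\qquad \kappa=\sup_u\frac{\omega(u)}u,\qquad L=\log(2\kappa).$$

We omit the subscript when $\mathcal I=[0,1]$. For concave $f$, $\kappa=f'(0)/f(1)$.

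**Theorem 3.3 (Multilevel funNyström++).** *Let $f$ be $q$-moderate, let $0\preceq A\preceq I$, and put $T=\operatorname{tr}f(A)$. Let $t\ge1$, and let $p$ be a given polynomial of degree at most $t$ with*

$$\sum_i|f(\lambda_i)-p(\lambda_i)|\le\varepsilon T/2.\tag{3}$$

*With probability at least $0.99$, Algorithm 1 returns a number in $(1\pm\varepsilon)T$. It uses $O(t+G/\varepsilon)$ matvecs, where*

$$G\lesssim\min\{\sqrt t,\ \Gamma L^{3/2}\}.$$

*If $\omega(u)\le Bu^\alpha$ for all $u$, then, with constants that also depend on $B$ and $\alpha$,*

$$G\lesssim\begin{cases}t^{1/2-\alpha}\log^\alpha(2t),&0\le\alpha<1/2,\\ \log^{3/2}(2t),&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

**Theorem 3.4 (Complexity of each spectral sum).** *Let $f$ be $q$-moderate. If $\kappa=\infty$, then $Q(\varepsilon)=\infty$. Otherwise*

$$d(\varepsilon)+\frac{\Gamma}{L\,\varepsilon}\ \lesssim\ Q(\varepsilon)\ \lesssim\ d(\varepsilon/2)+\frac{\Gamma L^{3/2}}{\varepsilon}.$$

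**Remark 3.5 (Comparison with (1)).** The degree $t_{(\eta,f,A)}$ of Anonymous (2027) is the least degree giving uniform error $(\eta/n)f(\lambda_1)$ on $[\lambda_n,\lambda_1]$. With $\eta=\varepsilon/2$, such a polynomial satisfies (3). If only the number $t_{(\varepsilon/4,f,A)}$ is known, Lanczos quadrature computes $z^\top f(A)z$ to within $\varepsilon T/2$ and can replace $z^\top p(A)z$. A concave function with $f(0)>0$ is handled by subtracting $f(0)$ from $f$ and $p$, which only decreases the variance bound (4) below. So, once $A$ is normalized, (1) is the case $q=1$, $\alpha=0$ of Theorem 3.3.

The algorithm has three ingredients, proved in Appendix A. Put $r=6q$.

### 3.1 Ingredient 1: A sketch and its resolution

The sketch returns both an approximation $\widehat A$ and a level $b$ that bounds its error.

**Lemma 3.6 (Sketch).** *Let $2\le k\le n/2$. With $O(k)$ matvecs one can compute an explicit psd matrix $\widehat A$ and a number $b\in[0,1]$ such that, with probability at least $0.995$,*

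$$\operatorname{tr}f(\widehat A)\le T,\qquad\|A-\widehat A\|_2\le2b,\qquad kf(b)\lesssim T,$$

*and, if $b>0$,*

$$\|A^r-\widehat A^r\|_F^2+\|A-\widehat A\|_{(2r)}^{2r}\lesssim b^{2r}\,T/f(b).$$

### 3.2 Ingredient 2: Rational approximation

The map $\rho(x)=(4b-x)/(4b+x)$ spreads $[0,b]$ over a fixed part of $[-1,1]$. Polynomials in $\rho$ therefore resolve that range at a degree independent of $b$. Define

$$v_j=\sup_{0<u\le1}\frac{\omega(u)}{(1+j\sqrt u)^{3/2}},\qquad K_j=j^{1/r}.$$

The sequence $v_j$ is non-increasing, and $v_j\ge(1+j)^{-3/2}$.

**Lemma 3.7 (Weighted approximation).** *For $0<b\le1$ and each integer $j\ge1$ there is a polynomial $p_j$ of degree $O(j)$, with $p_1=0$ and $|p_j|\le jf(b)$ on $[-1,1]$, such that*

$$e_j(x):=f(\min\{x,K_jb\})-p_j(\rho(x))\quad\text{satisfies}\quad e_j(x)^2\lesssim v_jf(b)f(x)\quad(x\ge0).$$

The factor $f(x)$ on the right makes the final bound independent of the dimension.

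### 3.3 Ingredient 3: A hierarchy of control variates

We apply $\rho(A)$ approximately, using $\widehat A+4bI$ as a preconditioner. The sketch supplies the part of $f$ above $K_jb$.

**Lemma 3.8 (Control variates).** *From $\widehat A$ and $b>0$ one can define symmetric matrices $F_j$, with $F_1=f(\widehat A)$, such that applying $F_j$ to a vector costs $O(j\log(2j))$ matvecs. On the event of Lemma 3.6,*

$$\|f(A)-F_j\|_F^2\lesssim v_jT^2/k.\tag{4}$$

### 3.4 Result: Multilevel funNyström++

Put $c_j=j\log_2(2j)$, and let $J$ be the largest power of two with $c_J\le t$. Sums over $j$ run over $1,2,4,\dots,J$. Define

$$G=\sum_j\sqrt{c_jv_j},$$

and let $C_0$ be a sufficiently large constant.

> **Algorithm 1. Multilevel funNyström++**
>
> **Input:** Matvec access to $A$, function $f$, polynomial $p$, degree bound $t$, tolerance $\varepsilon$.
>
> 1. Set $k=\lceil C_0G/\varepsilon\rceil$. If $n\le2k$, read all of $A$ and return $\operatorname{tr}f(A)$.
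> 2. Compute $\widehat A$ and $b$ by Lemma 3.6. If $b=0$, return $\operatorname{tr}f(\widehat A)$.
> 3. Let $\Delta_j=F_{2j}-F_j$ for $j<J$, and $\Delta_J=p(A)-F_J$.
> 4. Set $\ell_j=\lceil C_0+\varepsilon^{-1}\sqrt{v_j/c_j}\,\rceil$.
> 5. Return $\operatorname{tr}f(\widehat A)+\sum_jH_{\ell_j}(\Delta_j)$, using independent probes.

*Proof of Theorem 3.3.* Condition on a sketch satisfying Lemma 3.6. The early exits are then exact. Otherwise the sum telescopes, and the output has mean $\operatorname{tr}p(A)$, which is within $\varepsilon T/2$ of $T$.

By (3), $\|p(A)-f(A)\|_F\le\varepsilon T/2$. Together with (4), this bounds the variance by a constant times

$$\sum_j\frac{v_jT^2}{k\ell_j}+\frac{\varepsilon^2T^2}{\ell_J}\le\frac{\varepsilon GT^2}k+\frac{\varepsilon^2T^2}{C_0}\le\frac{2\varepsilon^2T^2}{C_0}.$$

For large $C_0$, Chebyshev's inequality puts the output within $\varepsilon T/2$ of its mean with probability $0.995$.

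Since $t<c_{2J}\le4c_J$, each probe of $\Delta_j$ costs $O(c_j)$ matvecs, including for $j=J$. The total cost is $O(k+\sum_jc_j\ell_j)=O(t+G/\varepsilon)$.

It remains to bound $G$. Since $v_j\le1$, a geometric sum gives $G\lesssim\sqrt t$. If $\omega(u)\le Bu^\alpha$, then

$$v_j\le Bj^{-\min\{2\alpha,\,3/2\}}.\tag{5}$$

Summing gives the three cases. In the first case we also use $J\ge t/(4\log_2(2t))$.

Finally, (5) gives $v_j\le\min\{\Gamma^2/j,\ \kappa j^{-3/2}\}$. The $O(L)$ levels with $j\le\kappa^4$ each contribute $O(\Gamma\sqrt L)$. The others have $v_j\le j^{-5/4}$ and contribute $O(1)$ in total. Since $\Gamma\ge1$, we get $G\lesssim\Gamma L^{3/2}$. ∎

## 4 Matching lower bounds

Each term of Theorem 3.4 has its own hard instance. The first proposition is proved in Appendix C and the second in Appendix B.

**Proposition 4.1 (Degree).** *For every moderate $f$, $Q_{\mathcal I}(\varepsilon)\ge d_{\mathcal I}(\varepsilon)/4$.*

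**Proposition 4.2 (Two scales).** *Let $f$ be $q$-moderate and let $0<x\le y\le1$. Suppose that $f(ux)\le Bu^\alpha f(x)$ for $0<u\le1$, where $B\ge1$ and $\alpha>0$. Put*

$$g=\Big(\frac{f(x)}{f(y)}\Big)^{1/2}\Big(\frac yx\Big)^{1/4},\qquad\Lambda=1+\int_x^y\sqrt{\frac xz}\,\frac{f(z)}{f(x)}\,\frac{dz}z.$$

*There is $c=c(q,B,\alpha)\in(0,1)$ such that, if $g\ge1$ and $\varepsilon\Lambda\le c$, then*

$$Q_{[cx,y]}(\varepsilon)\ge\frac{c\,g}{\varepsilon\Lambda}.$$

*Proof of Theorem 3.4.* Suppose that $p$ has degree $d=d(\varepsilon)<\infty$ and $|f-p|\le\varepsilon f$. Then $p(0)=0$, and $|p|\le\frac32f(y)$ on $[0,y]$. Markov's derivative inequality gives $f(uy)\le2p(uy)\le6d^2uf(y)$. Also $\omega(u)\le\min\{1,\kappa u\}\le\sqrt{\kappa u}$. Hence

$$\Gamma^4\le\kappa\le6\,d(\varepsilon)^2.\tag{6}$$

With Proposition 4.1, this settles the case $\kappa=\infty$.

Let $\kappa<\infty$. The upper bound is Theorem 3.3 with $t=d(\varepsilon/2)$, and the first term of the lower bound is Proposition 4.1.

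For the second term, given $y$, let $x$ maximize $f(z)/\sqrt z$ over $(0,y]$. The maximum exists because $f(z)\le\kappa zf(y)/y$. By the definition of $\Gamma$, we can choose $y$ so that $g^2\ge\max\{1,\Gamma^2/2\}$.

Then $f(z)\le f(x)\sqrt{z/x}$ for all $z\le y$. So the growth hypothesis of Proposition 4.2 holds with $B=1$ and $\alpha=1/2$, and $\Lambda\le1+\log(y/x)$. From $1\le g^2\le\kappa\sqrt{x/y}$ we get $\Lambda\lesssim L$.

If $\varepsilon\Lambda\le c$, Proposition 4.2 gives $Q(\varepsilon)\gtrsim\Gamma/(L\varepsilon)$. Otherwise $\Gamma/(L\varepsilon)\lesssim\Gamma\lesssim d(\varepsilon)$ by (6), and Proposition 4.1 suffices. ∎

## 5 Case study: The square-root threshold

The parameter $\Gamma$ can be read off from the graph of $f(x)/\sqrt x$. For $0<\sigma\le1/2$ and fixed $\alpha$, every function in the table has $L\asymp\log(1/\sigma)$.

| $f(x)$ | Order of $\Gamma$ |
|---|---|
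| $x/(x+\sigma)$, $\ \min\{x,\sigma\}$, $\ x^2/(x^2+\sigma^2)$ | $\sigma^{-1/4}$ |
| $\log(1+x/\sigma)$ | $\sigma^{-1/4}/\sqrt{\log(1/\sigma)}$ |
| $(x+\sigma)^\alpha-\sigma^\alpha$, $\ 0<\alpha<1/2$ | $\sigma^{\alpha/2-1/4}$ |
| $(x+\sigma)^\alpha-\sigma^\alpha$, $\ 1/2\le\alpha\le1$ | $1$ |

Above the exponent $1/2$, no logarithm is lost.

**Corollary 5.1 (Additive regime).** *Let $f$ be $q$-moderate with $\omega(u)\le Bu^\alpha$ for some $\alpha>1/2$. There is $c>0$ such that, for $0\le a\le c$ and $\varepsilon\le c$,*

$$d_{[a,1]}(\varepsilon)+1/\varepsilon\ \lesssim\ Q_{[a,1]}(\varepsilon)\ \lesssim\ d_{[a,1]}(\varepsilon/2)+1/\varepsilon.$$

*All constants depend only on $q$, $B$ and $\alpha$.*

*Proof.* Combine Theorem 3.3, Proposition 4.1, and Proposition 4.2 with $x=y=1$. ∎

For example, $-x\log x$ on $[0,1/e]$ rescales to $x\log(e/x)$ on $[0,1]$, which has $\omega(u)=u\log(e/u)\lesssim u^{3/4}$.

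**Corollary 5.2 (Below the threshold).** *Let $f(x)=x^\alpha$ with $0<\alpha<1/2$. For all sufficiently small $a,\varepsilon>0$,*

$$Q_{[a,1]}(\varepsilon)\gtrsim_\alpha a^{\alpha/2-1/4}/\varepsilon.$$

*Consequently, Theorem 3.3 fails with $G\lesssim t^\beta$ for any $\beta<1/2-\alpha$.*

*Proof.* Apply Proposition 4.2 with $x=a/c$ and $y=1$, for which $\Lambda\lesssim_\alpha1$. The function $x^\alpha$ is analytic and bounded inside the Bernstein ellipse of $[a,1]$ that passes through $0$. Hence $d_{[a,1]}(\varepsilon/2)\lesssim a^{-1/2}\log(1/(a\varepsilon))$ (Trefethen, 2019, Thm. 8.2). Now let $\varepsilon=a\to0$. ∎

## 6 Conclusion

For every increasing function of polynomial growth, the dimension-free matvec complexity is determined by an approximation degree and by the behavior of $f(x)/\sqrt x$. A factor $L^{5/2}$ remains between our two bounds on the coefficient of $1/\varepsilon$. We have also not given a function-by-function characterization at a prescribed dimension.

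## A Proofs for Section 3

### A.1 Proof of Lemma 3.6

**Imported Theorem A.1** (Halko et al., 2011, Prop. 10.1 and Thms. 10.5, 10.6). *Let $X\in\mathbb R^{n\times n}$ have singular values $\sigma_i$, and let $2\le k\le n/2$. Let $\Omega\in\mathbb R^{n\times2k}$ and $\Omega'\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. If $\Pi$ is the orthogonal projector onto the range of $X\Omega$ and $Y=(I-\Pi)X$, then*

$$\mathbb E\|Y\Omega'\|_2\le\sqrt k\,\mathbb E\|Y\|_2+\mathbb E\|Y\|_F\lesssim\Big(k\sigma_{k+1}^2+\sum_{i>k}\sigma_i^2\Big)^{1/2}.$$

Take $X=A^r$ and set

$$\widehat A=(\Pi A^r\Pi)^{1/r},\qquad b^r=\min\{1,\ 100\|Y\Omega'\|_2/\sqrt k\}.$$

This costs at most $5rk$ matvecs. Interlacing gives $\lambda_i(\widehat A)\le\lambda_i(A)$, so $\operatorname{tr}f(\widehat A)\le T$.

Let $v$ be a top right singular vector of $Y$. Then $\|Y\Omega'\|_2\ge\|Y\|_2\|\Omega'^\top v\|_2$, and $\Pr(\chi^2_k\le10^{-4}k)\le(10^{-4}e)^{k/2}<0.001$. Also $\|Y\|_2\le1$. So $\|Y\|_2\le b^r$ with probability $0.999$.

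On that event, $A^r-\widehat A^r=Y+\Pi Y^\top$ has norm at most $2b^r$. For psd matrices, $\|X_1^{1/r}-X_2^{1/r}\|_2\le\|X_1-X_2\|_2^{1/r}$ (Bhatia, 1997, Thm. X.1.1). Hence $\|A-\widehat A\|_2\le2b$.

Define $\mu\ge\lambda_{k+1}$ by $k\mu^{2r}=\sum_i\min\{\lambda_i,\lambda_{k+1}\}^{2r}$. Imported Theorem A.1 and Markov's inequality give $b\lesssim\mu$ with probability $0.999$. If $\mu=0$, then $b=0$ and we are done. Otherwise (2) gives

$$k\le\sum_i\min\{\lambda_i/\mu,1\}^q\le T/f(\mu),\qquad f(b)\lesssim f(\mu).$$

Thus $kf(b)\lesssim T$.

Finally, $\widehat A$ has rank at most $2k$. So $\sigma_{i+2k}(A-\widehat A)\le\lambda_i$ and $\sigma_{i+2k}(A^r-\widehat A^r)\le\lambda_i^r$. Combined with the spectral norm bounds, this shows that both terms in the last claim are at most a constant times

$$b^{2r}\Big(k+\sum_i\min\{\lambda_i/b,1\}^{2r}\Big)\lesssim b^{2r}\,T/f(b).\qquad∎$$

### A.2 Proof of Lemma 3.7

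We use Jackson's smoothing, multiplied by a factor that forces vanishing at zero.

Write $K=K_j$ and substitute $x=4b\tan^2(\theta/2)$. Then $\rho(x)=\cos\theta$ and $d\log x/d\theta=2/\sin\theta$. The point $x=b$ corresponds to $\theta_0=2\arctan\frac12$, and $u:=\min\{x/b,1\}\asymp\theta^2$ on $[0,\pi]$. Define the continuous, even, $2\pi$-periodic functions

$$\phi(\theta)=f(\min\{x,Kb\}),\qquad\phi_0(\theta)=f(bu),\qquad\phi_1=\phi-\phi_0.$$

**Increments.** Fix $\theta\in(0,\pi]$ and $\eta\in[-\pi,\pi]$. We have

$$|\phi_0(\theta+\eta)-\phi_0(\theta)|\lesssim\phi_0(\theta)\big(|\eta|/\theta+(|\eta|/\theta)^{2q}\big).\tag{7}$$

For $|\eta|>\theta/2$, this follows from $\phi_0(\theta+\eta)\lesssim(1+|\eta|/\theta)^{2q}\phi_0(\theta)$, a consequence of (2). For $|\eta|\le\theta/2$, use also that $|\phi_0'(\vartheta)|\lesssim\phi_0(\vartheta)/\vartheta$ on $(0,\theta_0)$ and that $\phi_0'=0$ on $(\theta_0,3\pi/2]$.

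By (2), $\phi_1$ has Lipschitz constant $O(K^{q+1/2}f(b))=O(j^{1/4}f(b))$. Its increment vanishes unless $\theta+|\eta|\ge\theta_0$. Since $f(b)\theta^{2q}\lesssim\phi_0(\theta)$,

$$|\phi_1(\theta+\eta)-\phi_1(\theta)|\lesssim j^{1/4}f(b)|\eta|(\theta+|\eta|)^{2q}\lesssim j^{1/4}\phi_0(\theta)|\eta|(1+|\eta|/\theta)^{2q}.\tag{8}$$

**Smoothing.** Let $\mathcal J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(j\eta/2)/\sin(\eta/2))^{2q+4}$. It is an even trigonometric polynomial of degree $O(j)$, and $\mathcal J(\eta)\lesssim j(1+j|\eta|)^{-2q-4}$. Hence $\int|\eta|^i\mathcal J\lesssim j^{-i}$ for $0\le i\le2q+2$. Integrating (7) and (8) gives

$$|\phi*\mathcal J-\phi|(\theta)\lesssim\phi_0(\theta)\Big[(j\theta)^{-1}+(j\theta)^{-2q}+j^{-3/4}\Big].\tag{9}$$

**Damping.** Let

$$\Psi(\theta)=\Big(1-\frac{\sin^2(j\theta/2)}{j^2\sin^2(\theta/2)}\Big)^q.$$

Then $0\le\Psi\le1$, $\ \Psi\lesssim\min\{1,j\theta\}^{2q}$, and $1-\Psi\lesssim(1+j\theta)^{-2}$.

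Define $p_j(\cos\theta)=\Psi(\theta)\,(\phi*\mathcal J)(\theta)$. This polynomial has degree $O(j)$, is zero for $j=1$, and lies between $0$ and $K^qf(b)\le jf(b)$.

Write $e_j=(1-\Psi)\phi+\Psi(\phi-\phi*\mathcal J)$. We have $\phi=\phi_0$ for $\theta\le\theta_0$, and $\phi\le j^{1/6}\phi_0$ everywhere. With (9), this yields

$$|e_j(x)|\lesssim\phi_0(\theta)\big[(1+j\theta)^{-1}+j^{-3/4}\big]\lesssim f(bu)(1+j\sqrt u)^{-3/4}.$$

Square this bound and use $f(bu)^2\le\omega(u)f(b)f(x)$. At $x=0$ the error is zero. ∎

### A.3 Proof of Lemma 3.8

Put $E=A-\widehat A$ and $Z=\widehat A+4bI$. For $j\ge2$ let $D_j=O(j)$ be a positive upper bound on $\deg p_j$. Choose an integer $\nu=O(\log(2j))$ with $\nu\ge r$ and $2^{1-\nu}\le j^{-2}D_j^{-2}$. Define

$$R=8b\sum_{i=0}^{\nu-1}(-Z^{-1}E)^iZ^{-1}-I,\qquad F_j=f(\widehat A)+p_j(R)-p_j(\rho(\widehat A)).$$

These matrices are symmetric, and applying $F_j$ costs at most $\nu D_j$ matvecs. With $w(x)=f(x)-f(\min\{x,K_jb\})$, we have

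$$f(A)-F_j=\big[e_j(A)-e_j(\widehat A)\big]+\big[w(A)-w(\widehat A)\big]+\big[p_j(\rho(A))-p_j(R)\big].$$

For $j=1$ the last bracket is absent. We show that each bracket has squared Frobenius norm $O(v_jf(b)T)$. This proves (4), because $f(b)\lesssim T/k$.

**First bracket.** Sum the bound of Lemma 3.7 over the eigenvalues of $A$ and of $\widehat A$, and use $\operatorname{tr}f(\widehat A)\le T$.

**Second bracket.** The derivative $w'$ vanishes below $K_jb$. Above that point, (2) gives

$$0\le w'(x)\le qf(b)x^{q-1}b^{-q}\le qK_j^{-5q}f(b)x^{r-1}b^{-r}.$$

So $|w(x)-w(y)|\le j^{-5/6}f(b)b^{-r}|x^r-y^r|$. Fact 2.1 and Lemma 3.6 bound the squared norm by $O(j^{-5/3}f(b)T)$, and $j^{-5/3}\lesssim v_j$.

**Third bracket.** The Neumann series has remainder

$$\rho(A)-R=8b(-Z^{-1}E)^\nu(A+4bI)^{-1},$$

and $\|Z^{-1}E\|_2\le1/2$. Thus $\|\rho(A)-R\|_2\le2^{1-\nu}\le D_j^{-2}$. Hölder's inequality, applied to $r$ of the factors, gives

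$$\|\rho(A)-R\|_F\lesssim2^{-\nu}b^{-r}\|E\|_{(2r)}^r\lesssim2^{-\nu}\sqrt{T/f(b)}.$$

Markov's derivative inequality and the Chebyshev growth bound give $|p_j'|\lesssim D_j^2\,jf(b)$ on $[-1-D_j^{-2},1+D_j^{-2}]$. By Fact 2.1, the squared norm is $O(j^{-2}f(b)T)$. ∎

## B Proof of Proposition 4.2

Let $N,m$ be positive integers and $n=N+m$. For $s>0$, let $P_s$ be the law on positive definite $n\times n$ matrices with Lebesgue density

$$\frac1{Z(s)}\det(A)^{-m-1/2}\exp\Big(-\frac12\operatorname{tr}A-\frac s2\operatorname{tr}A^{-1}\Big).$$

This is a matrix generalized inverse Gaussian law (see Butler, 1998). The exponent is chosen so that about $N$ eigenvalues are large and about $m$ are proportional to $s$. Put

$$\Phi(s)=\log\big(s^{m^2/2}Z(s)\big),\qquad\chi(s)=-2s\Phi'(s)=s\,\mathbb E_s\operatorname{tr}A^{-1}-m^2.$$

### B.1 Rescaling the Schur complement

Fix a deterministic algorithm that makes $N$ queries. By orthogonalizing and padding, we may assume that the queries form an orthonormal matrix $V=V(A)\in\mathbb R^{n\times N}$. For $\tau>0$ define

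$$C=V^\top AV,\qquad S=A-AVC^{-1}V^\top A,\qquad A_\tau=A+(\tau-1)S.$$

Since $SV=0$, the algorithm makes the same queries and receives the same answers on $A$ and $A_\tau$. Also $0\preceq S\preceq A$.

**Lemma B.1 (Change of measure).** *The function $\Phi$ is convex, and $\chi\ge0$. If $A\sim P_s$ and $s'=\tau s$, then, for every such algorithm,*

$$\mathrm{KL}\big(\mathrm{Law}(A_\tau)\,\|\,P_{s'}\big)=\Phi(s')-\Phi(s)-(s'-s)\Phi'(s).$$

*Proof.* The map $A\mapsto A_\tau$ is a bijection of the positive definite cone, with inverse $A\mapsto A_{1/\tau}$. We first show that it multiplies Lebesgue measure by $\tau^{m(m+1)/2}$.

At step $i$, choose an orthonormal basis of the orthogonal complement of the earlier queries. Choose it measurably from the earlier answers, with the $i$th query as its first vector. Express the compression of $A$ to this complement in that basis, and record its first column. For fixed earlier records, this step conjugates the remaining block by a fixed orthogonal matrix, so it preserves Lebesgue measure.

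By Fubini's theorem, the $N$ records and the final $m\times m$ block are therefore measure-preserving coordinates for $A$. In these coordinates, our map fixes the records and dilates the final block by $\tau$ about a point determined by the records. This proves the claim.

The block determinant and block inverse formulas give

$$\det A_\tau=\tau^m\det A,\qquad\tau\operatorname{tr}A_\tau^{-1}=\operatorname{tr}A^{-1}+(\tau-1)\operatorname{tr}C^{-1}.$$

Put $Y=\frac12(\operatorname{tr}S+s\operatorname{tr}C^{-1})\ge0$. Since $m(m+1)/2-m(m+1/2)=-m^2/2$, the pullback of $P_{\tau s}$ under our map has density

$$\exp\big(-(\tau-1)Y+\Phi(s)-\Phi(\tau s)\big)$$

with respect to $P_s$. This density integrates to one, so

$$\Phi(\tau s)-\Phi(s)=\log\mathbb E_se^{-(\tau-1)Y}\qquad\text{for all }\tau>0.$$

Thus $\Phi$ is convex, and $-s\Phi'(s)=\mathbb E_sY\ge0$. The divergence of $P_s$ from the pullback is $(\tau-1)\mathbb E_sY+\Phi(\tau s)-\Phi(s)$. Divergence is invariant under bijections, which gives the formula. ∎

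The divergence does not depend on the algorithm, so it remains only to study the eigenvalues.

### B.2 The spectrum of the ensemble

From now on, let $k$ be a real number with $1\le k\le N\le m$, and put

$$s_0=\frac{k^4}{Nm},\qquad x_*=\frac{s_0}m,\qquad s\in[s_0,2s_0].$$

The constants in this subsection are absolute. The ordered eigenvalues have density proportional to

$$\prod_i\lambda_i^{-m-1/2}e^{-\lambda_i/2-s/(2\lambda_i)}\prod_{i<j}(\lambda_i-\lambda_j)_+.$$

**Lemma B.2 (Moments and counts).** *We have $\chi(s)\le30k^2$ and $\mathbb E\operatorname{tr}A=N^2+\chi(s)$. For every $\xi>0$,*

$$\mathbb E\,\#\{i:\lambda_i\ge\xi\}\lesssim N+m\sqrt{x_*/\xi}.\tag{10}$$

*Proof.* We use the loop equations of random matrix theory (Johansson, 1998). The density vanishes on the walls of the ordered chamber and decays rapidly at $0$ and $\infty$. For the two test functions $\varphi$ used below, integration by parts therefore gives

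$$\mathbb E\Big[\sum_i\varphi'(\lambda_i)+\sum_i\varphi(\lambda_i)\Big(\frac s{2\lambda_i^2}-\frac{2m+1}{2\lambda_i}-\frac12\Big)+\sum_{i<j}\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}\Big]=0.$$

The choice $\varphi(\lambda)=\lambda$ yields $\mathbb E\operatorname{tr}A=N^2+\chi$.

Next take $\varphi(\lambda)=\lambda/(\lambda+\xi)$. Write $r_i=\xi/(\lambda_i+\xi)$ and $\nu=\sum_ir_i$. After multiplication by $2\xi$, the identity reads

$$\mathbb E(\nu-m)^2+\chi=\mathbb E\sum_ir_i(1-r_i)+\xi(n-\mathbb E\nu)+\frac s\xi\,\mathbb E\nu.$$

Let $\psi(\xi)=\mathbb E\nu-m$. Then $\xi\psi'=\mathbb E\sum_ir_i(1-r_i)$, and Jensen's inequality gives

$$\psi^2+\chi\le\xi\psi'+\xi(N-\psi)+\frac s\xi(m+\psi).\tag{11}$$

For $\xi\in[k^2/N,3k^2/N]$ we have $\xi N+sm/\xi\le5k^2$ and $|s/\xi-\xi|\le3k$. On this interval, (11) implies

$$\xi\psi'\ge\psi^2/2+\beta,\qquad\text{where }\beta=\chi-10k^2.$$

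If $\beta>0$, then $\arctan(\psi/\sqrt{2\beta})$ increases at rate at least $\sqrt{\beta/2}$ in the variable $\log\xi$. The interval has logarithmic length $\log3>1$, so $\sqrt{\beta/2}\le\pi$. Hence $\chi\le10k^2+2\pi^2\le30k^2$.

For (10), put $w=N-\psi=\mathbb E\sum_i(1-r_i)$. The expected count is at most $2w$, and $\xi\psi'\le w$. If $w\ge2N$, then (11) and $\chi\ge0$ give $w^2/4\le(1+\xi)w+sm/\xi$. Therefore

$$w\le\max\big\{2N,\ 4(1+\xi)+2\sqrt{sm/\xi}\big\}.$$

This proves (10) for $\xi\le N$. For larger $\xi$, use monotonicity of the count and $m\sqrt{x_*/N}=k^2/N\le N$. ∎

To control the extreme eigenvalues we compare with a Wishart matrix.

**Imported Theorem B.3** (Karlin & Rinott, 1980). *Let $p_1,p_2$ be probability densities on $\mathbb R^N$ with $p_1(x)p_2(y)\le p_1(x\wedge y)\,p_2(x\vee y)$ for all $x,y$. Then every bounded coordinatewise non-decreasing function has at least as large a mean under $p_2$ as under $p_1$.*

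**Lemma B.4 (Two clusters).** *There is an absolute constant $C_1\ge1$ with the following property. If $m\ge C_1N$, then with probability at least $0.9$ the spectrum lies in $[x_*/C_1,\,C_1N]$ and at least $m/2$ eigenvalues are at most $C_1x_*$.*

*Proof.* For large $C_1$, (10) and Markov's inequality give the count with probability $0.98$.

We turn to $\lambda_1$. We have $\mathbb E\operatorname{tr}A+s\le33N^2$. With $\Xi=3300N$, it follows that with probability $0.99$,

$$\lambda_{N+1}\le\Xi\qquad\text{and}\qquad s+\sum_{j>N}\lambda_j\le\Xi N.$$

Condition on values $\lambda_{N+1},\dots,\lambda_n$ that satisfy these inequalities. The top $N$ eigenvalues then have density $p_1(z)\propto\prod_{i<j}(z_i-z_j)_+\prod_ih_1(z_i)$, where

$$h_1(z)=\mathbf 1_{z>\lambda_{N+1}}\,z^{-1/2}e^{-z/2-s/(2z)}\prod_{j>N}(1-\lambda_j/z).$$

For $z>\Xi$,

$$(\log h_1)'(z)+\frac12\le\frac s{2z^2}+\sum_{j>N}\frac{\lambda_j}{z(z-\lambda_j)}\le\frac N{z-\Xi}.$$

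Define $p_2$ in the same way from $h_2(z)=(z-\Xi)_+^Ne^{-z/2}$. Then $h_2/h_1$ is non-decreasing where $h_1>0$, and $h_2$ vanishes elsewhere. Each factor $(z_i-z_j)_+$ is log-supermodular. So Imported Theorem B.3 applies.

Under $p_2$, the numbers $z_i-\Xi$ are the eigenvalues of $XX^\top$, where $X$ is a standard Gaussian $N\times(3N+1)$ matrix. Since $\mathbb E\|X\|_2^2\lesssim N$, we get $\lambda_1\le C_1N$ with overall probability $0.98$.

The matrix $sA^{-1}$ has the law $P_s$ with $N$ and $m$ exchanged, and $\mathbb E\operatorname{tr}(sA^{-1})+s\le33m^2$. The same argument gives $s/\lambda_n\le C_1m$ with probability $0.98$. ∎

### B.3 Completing the proof

Constants may now depend on $q$, $B$ and $\alpha$.

**Parameters.** For $D\ge C_1$ define

$$W=\alpha^{-1}\log\big(2B(8C_1^2D^2)^q\big),\qquad\pi_0=\min\Big\{\frac12,\ \frac{(2C_1^2)^{-q}}{4qW}\Big\}.$$

Since $W$ grows only logarithmically in $D$, we can fix $D$ with $D\pi_0\ge4$. Put $\delta=\pi_0/4$ and $\mathcal I=[e^{-W}x/(8C_1^2D^2),\,y]$. We may assume $Q_{\mathcal I}(\varepsilon)<\infty$.

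Taking a median of repeated runs gives an algorithm with failure probability at most $\delta$ that uses $C_2Q_{\mathcal I}(\varepsilon)$ matvecs. On inputs with spectrum outside $\mathcal I$, we stop it at the same budget. Set

$$N=\lceil\max\{g,\,C_2Q_{\mathcal I}(\varepsilon)\}\rceil,\qquad k=N/g,\qquad m=\lceil DNf(y)/f(x)\rceil.$$

Then $1\le k\le N$ and $m\ge DN$. Moreover,

$$x':=\frac{yk^4}{(Nm)^2}=x\Big(\frac{Nf(y)}{mf(x)}\Big)^2\in\Big[\frac x{4D^2},\,x\Big].$$

**Two close laws.** Divide $[s_0,2s_0]$ into $M=\lceil3k/\delta\rceil$ equal pieces. By Lemmas B.1 and B.2, the total increase of $\Phi'$ over this interval is at most $15k^2/s_0$. So some piece $[s,s']$ satisfies

$$\Phi(s')-\Phi(s)-(s'-s)\Phi'(s)\le(s'-s)\big(\Phi'(s')-\Phi'(s)\big)\le15k^2/M^2.$$

Let $\tau=s'/s$. Then $\tau\le2$ and $\log\tau\gtrsim1/k$. By Pinsker's inequality, for every deterministic algorithm the law of $A_\tau$ is within $\delta$ of $P_{s'}$ in total variation.

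**The experiment.** Independently draw $A\sim P_s$, the algorithm's random seed, and $\zeta$ uniform on $[0,W]$. Put $\gamma_0=y/(2C_1N)$ and $\gamma=\gamma_0e^{-\zeta}$. The random scale ensures that flat stretches of $f$ cannot hide the perturbation.

Run the algorithm on $\gamma A$ and form $A_\tau$ from its queries. It gives the same output on $\gamma A_\tau$.

Call a run *bad* if the spectrum of its input lies in $\mathcal I$ and its output is not $\varepsilon$-accurate. The run on $\gamma A$ is bad with probability at most $\delta$. By the total variation bound, applied for each seed and each $\zeta$, the run on $\gamma A_\tau$ is bad with probability at most $2\delta$.

**The size of the spectral sum.** Write $z_i=\gamma_0\lambda_i(A)$, and note that $\gamma_0x_*=x'/(2C_1)$. On the event of Lemma B.4, all $z_i$ lie in $[x'/(2C_1^2),\,y/2]$, and the set $\mathcal B=\{i:z_i\le x'/2\}$ has at least $m/2$ elements. Since $A\preceq A_\tau\preceq2A$, both inputs then have spectrum in $\mathcal I$. Furthermore,

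$$\operatorname{tr}f(\gamma A)\le nf(x)+\int_x^y\#\{i:z_i\ge z\}\,f'(z)\,dz.$$

By (10) and (2), the right side has mean $O(Nf(y)+mf(x)\Lambda)=O(mf(x)\Lambda)$. So there is an event $\mathcal E$ of probability at least $0.8$, depending only on $A$, on which the conclusions of Lemma B.4 hold and

$$\operatorname{tr}f(\gamma A)\lesssim mf(x)\Lambda.\tag{12}$$

**The gap.** Fix $A\in\mathcal E$. Since $A\preceq A_\tau\preceq\tau A$ and $\det A_\tau=\tau^m\det A$, we can write

$$\lambda_i(A_\tau)=\tau^{\beta_i}\lambda_i(A),\qquad0\le\beta_i\le1,\qquad\sum_i(1-\beta_i)=N.$$

Put $U=qf(x')\log\tau$ and $\delta_i=f(\tau e^{-\zeta}z_i)-f(e^{-\zeta}z_i)$. For $i\in\mathcal B$, (2) shows that $0\le\delta_i\le U$. It also shows that replacing $\tau$ by $\tau^{\beta_i}$ lowers $\delta_i$ by at most $(1-\beta_i)U$. Indices outside $\mathcal B$ contribute non-negative amounts, so

$$\operatorname{tr}f(\gamma A_\tau)-\operatorname{tr}f(\gamma A)\ge\sum_{i\in\mathcal B}\delta_i-NU.\tag{13}$$

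For $i\in\mathcal B$, the growth hypothesis, the choice of $W$, and (2) give

$$f(2e^{-W}z_i)\le Be^{-\alpha W}f(x)=\tfrac12(8C_1^2D^2)^{-q}f(x)\le\tfrac12f(z_i).$$

Since $f(z_i)\ge(2C_1^2)^{-q}f(x')$, it follows that

$$\mathbb E_\zeta\,\delta_i=\frac1W\int_0^{\log\tau}\big[f(e^vz_i)-f(e^{v-W}z_i)\big]\,dv\ge\frac{\log\tau}{2W}f(z_i)\ge2\pi_0U.$$

The average of the $\delta_i$ over $\mathcal B$ lies in $[0,U]$. It is therefore at least $\pi_0U$ with probability at least $\pi_0$ over $\zeta$. When that happens, $N\le m/D\le\pi_0m/4$ shows that the right side of (13) is at least

$$\pi_0mU/4\gtrsim mf(x)/k.\tag{14}$$

**Conclusion.** With probability at least $0.8\pi_0-3\delta>0$, the event $\mathcal E$ occurs, the gap (14) holds, and neither run is bad. One number is then $\varepsilon$-accurate for both inputs, so the gap is at most $4\varepsilon\operatorname{tr}f(\gamma A)$. Comparing (12) and (14) gives

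$$\varepsilon\Lambda N/g\gtrsim1.$$

If $\varepsilon\Lambda$ is below a small enough constant, this forces $N>2g$. Then $N=\lceil C_2Q_{\mathcal I}(\varepsilon)\rceil$, and $Q_{\mathcal I}(\varepsilon)\gtrsim g/(\varepsilon\Lambda)$. ∎

## C Proof of Proposition 4.1

We follow the moment-matching method of Chewi et al. (2024) and Dereziński et al. (2026).

**Imported Theorem C.1** (Block Krylov simulation; Chewi et al., 2024). *Let $N^2<n$ and $A=U^\top DU$, with $D$ diagonal and $U$ Haar orthogonal. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors. The transcript of any deterministic algorithm making $N$ adaptive matvecs can be generated in distribution from $(A^ig_j)_{0\le i\le N,\,1\le j\le N}$, by a procedure that does not depend on $D$.*

**Imported Theorem C.2** (Prokhorov; see Bally & Caramellino, 2014, Thm. 2.2). *For i.i.d. random vectors with finite nonsingular covariance, the central limit theorem holds in total variation provided that some partial sum has a nonzero absolutely continuous component.*

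Suppose that $N$ matvecs suffice and $4N<d_{\mathcal I}(\varepsilon)$. Then no polynomial $p$ of degree at most $4N$ satisfies $(1-\varepsilon)f\le p\le(1+\varepsilon)f$ on $\mathcal I$. The constraints at any $4N+1$ points define a compact set, so finitely many of the constraints are already infeasible.

Farkas' lemma now gives finitely supported non-negative measures $\mu_0,\mu_1$ on $\mathcal I$, with equal moments of orders $0,\dots,4N$, such that

$$(1+\varepsilon)\int f\,d\mu_0<(1-\varepsilon)\int f\,d\mu_1.$$

Add the same small multiple of Lebesgue measure on $\mathcal I$ to both, and normalize them to probability measures. Both properties persist.

Let $A$ have Haar eigenvectors and $n$ independent eigenvalues drawn from $\mu_0$ or from $\mu_1$. By the law of large numbers, the algorithm distinguishes the two cases with probability at least $0.99-o(1)$ as $n\to\infty$. This is impossible for $N=0$, so let $N\ge1$.

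The Krylov data in Imported Theorem C.1 have a rotation-invariant joint law. They can therefore be generated from their Gram matrix. That matrix is determined by

$$\sum_{l=1}^n\big(\lambda_l^i\,h_lh_l^\top\big)_{0\le i\le2N},$$

where the $h_l$ are independent standard Gaussian vectors in $\mathbb R^N$. The summands have the same mean and covariance under $\mu_0$ and $\mu_1$.

The distinct coordinates of a summand are distinct nonconstant monomials in $(\lambda,h)$. Hence its covariance is nonsingular, and the derivatives of this polynomial map, taken over all points, span the target space. A sum of sufficiently many copies thus has surjective differential at some point, and so almost everywhere. That sum has a nonzero absolutely continuous component.

By Imported Theorem C.2, the total variation distance between the two Gram laws tends to zero. Applying Imported Theorem C.1 for each random seed, the same holds for the algorithm's outputs. This is a contradiction. ∎
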